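# Learned instruments with many treatments and covariates: a sharp threshold for root-$N$ inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many coefficients can a linear instrumental variables specification contain before efficient inference becomes impossible? Chen, Chen and Lewis (2024) show that a cross-fitted plug-in estimator is asymptotically normal, with no rate condition on the learned instrument, when the number $d$ of treatments and covariates is fixed. That estimator can fail once $d$ grows faster than $\sqrt N$. We construct an estimator for which their conclusions hold with $d$ as large as a constant multiple of $N/\log N$. It requires no learning rate, no sparsity, and no exogeneity beyond partial mean-independence. This range is optimal up to the constant: if $d\log N/N\to\infty$, no estimator converges uniformly at any polynomial rate, even though the efficiency bound stays bounded. We also find the corresponding sharp condition for instruments that weaken with the sample size.

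Keywords: Two-stage least-squares, optimal instruments, many treatments, minimax lower bounds

## 1. Introduction

Applied two-stage least-squares (TSLS) specifications are often long. They may include many fixed effects, or interact the treatment with many sites. Chen, Chen and Lewis (2024), henceforth CCL, justify TSLS with linear covariates through *partial mean-independence*: the structural error is mean-independent of the instrument, but only uncorrelated with the covariates. Their main theorem shows that a cross-fitted, machine-learned instrument can be treated as known if it converges in mean square, however slowly.

That theorem holds the number of coefficients $d$ and the strength of the instrument fixed. When $d$ grows, inverting the sample Jacobian creates a bias that can be of order $d/N$. Cross-fitting does not remove this bias, which is present even when the instrument is known. How far can the conclusions of CCL be extended by a different estimator?

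This paper answers the question up to a constant factor. We define an effective dimension $L$. In regular designs $L$ is of order $d/\kappa^2$, where $\kappa$ is the smallest canonical correlation between instruments and regressors. Our estimator is asymptotically normal, has consistent standard errors, and is efficient when the learner is consistent for the optimal instrument, provided that $L=o(N)$ and

$$L\log(ed)\le \text{constant}\times N .$$

The result recovers the conclusions of CCL under weaker moment assumptions, and only one linear combination of the learned instruments needs to converge. Conversely, with a large enough constant, the reverse inequality rules out these conclusions for every estimator. With strong instruments, the threshold is $d\asymp N/\log N$, whether the coefficients belong to treatments or to covariates.

Several earlier results address growing dimension.

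- Cattaneo, Jansson and Newey (2018) allow $d$ proportional to $N$ in regression, but need the linear model to approximate the conditional mean. Partial mean-independence does not provide this.
- With many treatments, the normal approximations of Chen and Christensen (2018) need $d=o(\sqrt N)$, while Belloni, Hansen and Newey (2022) use sparsity.
- Bias corrections reach $d\asymp\sqrt N$ in Cattaneo, Jansson and Ma (2019), and roughly $d=o(N^{2/3})$ in Chang, Kuchibhotla and Rinaldo (2023) and Lin *et al.* (2024).
- Closest to our range are the higher-order estimators of Liu *et al.* (2017), which come within logarithmic factors of $N$, and of Chang and Kuchibhotla (2026), who reach $d\log^2N=o(N)$ for regression coefficients under different moment conditions.

To our knowledge, the sharp threshold is new even for regression. Recent work on cross-fitting with unstable learners (Fava, 2026) and on learned instruments under heterogeneous effects (Yu, 2026) concerns scalar parameters and is complementary.

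Our tools have familiar origins. We combine a one-step correction on separate samples (Schick, 1986; Newey and Robins, 2018) with a stochastic approximation pilot (Robbins and Monro, 1951). Chen *et al.* (2023) apply stochastic approximation to TSLS, and Agrawalla, Balasubramanian and Ghosal (2023) study its linear functionals in high-dimensional regression. Our covariance recursion adapts Jain *et al.* (2018), with step sizes of the type in Stich (2019). The lower bound uses moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016), which Zeng *et al.* (2024) apply to treatment effects with discrete covariates.

Section 2 sets up the model and shows why plugging in fails. Section 3 presents the estimator, the main theorem, and its converse. Section 4 concludes, and Appendix A contains the proofs.

## 2. Linear IV specifications with many coefficients

We observe $N$ independent draws $(Y_i,W_i,X_i,Z_i)$ of an outcome, treatments, covariates, and an instrument. Write $\mathbf D_i=[1,W_i',X_i']'\in\mathbb R^d$ and $\mathbf Z_i=(Z_i,X_i)$. The distribution and the dimension $d$ may change with $N$, and $(Y_i,\mathbf D_i)$ has finite second moments. We maintain the model of CCL:

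$$Y_i=\mathbf D_i'\theta_0+U_i,\qquad \mathbb E[U_i\mid Z_i]=0,\qquad \mathbb E[U_iX_i]=0. \tag{1}$$

The target is $c'\theta_0$ for a deterministic nonzero $c=c_N$. Throughout, $\|\cdot\|$ denotes the Euclidean or operator norm.

An *instrument* is a square-integrable, partially linear function $\Upsilon(\mathbf Z)=f(Z)+\Gamma X\in\mathbb R^d$. By (1), $\mathbb E[\Upsilon U]=0$. When the following quantities exist, define

$$G=\mathbb E[\Upsilon\mathbf D'],\qquad V=G^{-1}\mathbb E[U^2\Upsilon\Upsilon'](G^{-1})',\qquad \varphi_\Upsilon=c'G^{-1}\Upsilon U. \tag{2}$$

For a learned instrument, these expectations hold the fitted function fixed. Under the optimal instrument $\Upsilon^\star$, the matrix $V$ is the efficiency bound $V^\star$ (Chamberlain, 1992; CCL, Theorem 3.1).

Divide the sample into a fixed number $K\ge2$ of equal folds. Let $\hat\Upsilon_k$ be an instrument learned without fold $k$, and let $k(i)$ be the fold containing $i$. The estimator of CCL is

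$$\hat\theta^{\rm plug}=\Big(\sum_i\hat\Upsilon_{k(i)}(\mathbf Z_i)\mathbf D_i'\Big)^{-1}\sum_i\hat\Upsilon_{k(i)}(\mathbf Z_i)Y_i. \tag{3}$$

Their Theorem 3.2 fixes the distribution and assumes that $\hat\Upsilon_k$ converges in mean square to an instrument $\Upsilon_0$ with invertible $G$. Under moment conditions, (3) is then asymptotically equivalent to the estimator that uses $\Upsilon_0$. It is efficient if $\Upsilon_0=\Upsilon^\star$, and its sandwich variance estimator is consistent.

### 2.1. Two designs, and why plugging in fails

Both designs below have a group label $S\in\{1,\dots,g\}$, dimension $d=g+1$, and an unknown vector $q\in[1,3]^g$.

**Example 1** (Many covariates). Let $Z,Y\in\{-1,1\}$, with

$$\mathrm P(S=j,Z=z,Y=y)\ \propto\ q_j+z/4+y/4 .$$

Let $W=Z$, let $X$ contain $g-1$ group indicators, and take $\Upsilon=\mathbf D$. Define $\theta_0$ by the linear projection of $Y$ on $\mathbf D$. Since $Z$ is binary, (1) holds. The target is the coefficient $\beta_0$ on $W$.

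**Example 2** (Many treatments). Fix $\pi\in(0,1]$. Let $S$, an encouragement $R\in\{0,1\}$, and a sign $\nu\in\{-1,1\}$ be independent and uniform. Take-up $T\in\{0,1\}$ satisfies $\mathrm P(T=1\mid S,R,\nu)=R\pi q_S/4$. Set

$$Z=(S,R),\qquad W_j=T\,\mathbb 1(S=j),\qquad Y=\pi R+\sqrt\pi\,\nu .$$

There are no covariates, and (1) holds with intercept zero and treatment effects $4/q_j$. The instrument $\Upsilon$ consists of a constant and the $g$ variables $R\,\mathbb 1(S=j)$. The target is the average effect $g^{-1}\sum_j4/q_j$.

We set $\pi=1$ in Example 1.

**Proposition 2.1.** *In Example 1, let half of the $q_j$ equal 1 and half equal 3. If $g\to\infty$ and $g\le N/(4\log N)$, then (3) with the known instrument satisfies*

$$\hat\beta^{\rm plug}-\beta_0=\Big(\frac{32}{2209}+o_p(1)\Big)\frac gN+O_p(N^{-1/2}).$$

Thus (3) is not root-$N$ consistent when $g/\sqrt N\to\infty$. This is an instance of the own-observation bias studied by Cattaneo *et al.* (2019) and Lin *et al.* (2024). Partialling out the covariates makes each observation's instrument depend on its own leverage. Leverage is a nonlinear function of the covariates, and model (1) does not make the resulting instrument valid.

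## 3. Estimation, inference, and their limits

Section 3.1 defines the estimator and Section 3.2 states the main theorem. Section 3.3 gives primitive conditions for it, and Section 3.4 shows that its dimension requirement cannot be relaxed.

### 3.1. Implementation

For convenience, let $N=3Km$ with $m$ an integer. Put

$$\ell=\log(ed),\qquad \gamma_t=\frac{2}{m/\ell+(t-m/2)_+},\qquad t=1,\dots,m.$$

Split fold $k$ into blocks $\mathcal B_1,\mathcal B_2,\mathcal B_3$ of size $m$, and write $\hat\Upsilon_i=\hat\Upsilon_k(\mathbf Z_i)$.

1. On $\mathcal B_1$, compute $\hat G=m^{-1}\sum_i\hat\Upsilon_i\mathbf D_i'$ and $\theta^{(0)}=\hat G^{-1}m^{-1}\sum_i\hat\Upsilon_iY_i$. Use a pseudoinverse if $\hat G$ is singular.

2. Pass once through $\mathcal B_2$, labelled $t=1,\dots,m$:
$$\theta^{(t)}=\theta^{(t-1)}+\gamma_t\hat G^{-1}\hat\Upsilon_t\big(Y_t-\mathbf D_t'\theta^{(t-1)}\big).$$

3. For $i\in\mathcal B_3$, compute $\hat\phi_i=\hat G^{-1}\hat\Upsilon_i(Y_i-\mathbf D_i'\theta^{(m)})$. The block estimate is $\theta^{(m)}+m^{-1}\sum_{i\in\mathcal B_3}\hat\phi_i$.

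Repeat these steps for the three cyclic orderings of the blocks in every fold. Let $\hat\theta_N$ be the average of the $3K$ block estimates, and let

$$\hat V_N=\frac1N\sum_{i=1}^N\hat\phi_i\hat\phi_i' .$$

The procedure uses the same $K$ fitted instruments as (3). Its step sizes depend only on $m$ and $d$, and one run serves every target $c$.

### 3.2. Estimation and inference

For an instrument with invertible $G$ and positive definite $V$, define the standardized Jacobian of one observation,

$$M=V^{-1/2}G^{-1}\Upsilon\mathbf D'V^{1/2},\qquad \mathbb E[M]=I .$$

**Definition 3.1.** Such an instrument is *$(L,\varepsilon)$-regular* if, for $\bar M=M\,\mathbb 1(\|M\|\le L)$,

$$\|\mathbb E[\bar M\bar M']\|\le L,\qquad \|\mathbb E[\bar M'\bar M]\|\le L,\qquad \mathbb E\big[\|M\|\,\mathbb 1(\|M\|>L)\big]\le\varepsilon L/N .$$

We call $L$ the effective dimension. Invertible linear transformations of $\Upsilon$ or $\mathbf D$ conjugate $M$ by an orthogonal matrix, so the definition does not depend on coordinates.

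**Theorem 3.2.** *Under (1), assume that there are deterministic sequences $L=L_N\ge1$, $\varepsilon_N\to0$, and $\delta_N\to0$ such that the following hold.*

*(a) (Effective dimension) Each $\hat\Upsilon_k$ is $(L,\varepsilon_N)$-regular with probability tending to one, $L/N\to0$, and*

$$1000\,K\,L\log(ed)\le N. \tag{4}$$

*(b) (Stability in one direction) For deterministic instruments $\Upsilon_0=\Upsilon_{0,N}$, with $\varphi_0=\varphi_{\Upsilon_0}$ and $\sigma_N^2=\mathbb E[\varphi_0^2]\in(0,\infty)$,*

$$\mathbb E\big[(\varphi_{\hat\Upsilon_k}-\varphi_0)^2\mid\hat\Upsilon_k\big]=O_p(\sigma_N^2\delta_N^2)\quad\text{for each }k.$$

*(c) (Lindeberg condition) For each $t>0$, $\ \sigma_N^{-2}\,\mathbb E\big[\varphi_0^2\,\mathbb 1(|\varphi_0|>t\sigma_N\sqrt N)\big]\to0$.*

*Then:*

*(1) The estimator is asymptotically linear and normal:*

$$\frac{\sqrt N\,c'(\hat\theta_N-\theta_0)}{\sigma_N}=\frac1{\sigma_N\sqrt N}\sum_{i=1}^N\varphi_{0,i}+O_p\Big(\sqrt{L/N}+\delta_N\Big)\xrightarrow{d}\mathcal N(0,1).$$

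*(2) If $\varphi_0=\varphi_{\Upsilon^\star}$, then $\sigma_N^2$ equals the efficiency bound $c'V^\star c$.*

*(3) Without further assumptions, $c'\hat V_Nc/\sigma_N^2\xrightarrow{p}1$.*

In particular, $c'\hat\theta_N\pm z_{1-\alpha/2}(c'\hat V_Nc/N)^{1/2}$ has asymptotic coverage $1-\alpha$. The sequence $\delta_N$ may vanish arbitrarily slowly, whatever the size of $d$.

The intuition is as follows. In standardized coordinates, the remainder in Step 3 is the inner product of a Jacobian error, of length $O_p(\sqrt{L/N})$, with the error of the pilot estimate. The error of the plug-in pilot $\theta^{(0)}$ has length $O_p(\sqrt{d/N})$, and the two vectors may be aligned. This leads to the requirement $Ld=o(N)$.

Step 2 replaces the pilot by one whose error is $O_p(N^{-1/2})$ in every direction chosen independently of $\mathcal B_2$. The next lemma makes this precise.

**Lemma 3.3.** *Let $(M_t,\xi_t)$ be i.i.d. with $\mathbb E[\xi_t]=0$, $\mathbb E[\xi_t\xi_t']=I_d$, $\mathbb E[M_t]=H$, and $\|\mathbb E[M_tM_t']\|\le L$, where $1\le L\le m/(16\ell)$. Fix a vector $e_0$ and a matrix $J$, and suppose that $\|J-H\|\le1/8$ and $\|H-I\|\le1/8$. If*

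$$e_t=e_{t-1}+\gamma_tJ^{-1}(\xi_t-M_te_{t-1}),$$

*then $\|\mathbb E[e_me_m']\|\le\|e_0\|^2/d+32/m$.*

Shrinking the initial squared error by a factor $d$ takes on the order of $L\log d$ observations. The same number suffices to make $\hat G$ an adequate preconditioner. This explains (4).

### 3.3. Primitive conditions

We first recover the setting of CCL.

**Corollary 3.4.** *Fix the distribution. Suppose that $\mathbb E[U^2\mid\mathbf Z]$ is bounded and that $\mathbb E\|\hat\Upsilon_k-\Upsilon_0\|^2_{L^2(\mathbf Z)}\to0$, where the matrices $G_0$ and $V_0$ of $\Upsilon_0$ are nonsingular. Then*

$$\sqrt N(\hat\theta_N-\theta_0)=N^{-1/2}\sum_iG_0^{-1}\Upsilon_0(\mathbf Z_i)U_i+o_p(1),\qquad\hat V_N\xrightarrow{p}V_0 .$$

CCL state their bound for $\mathrm{Var}(U\mid\mathbf Z)$, and their proof uses it for $\mathbb E[U^2\mid\mathbf Z]$, as we do. Their third- and fourth-moment conditions are not needed here. When their theorem also applies, $\hat\theta_N$ and (3) are asymptotically equivalent.

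For growing dimension, $L$ can be bounded using leverage and instrument strength.

**Lemma 3.5.** *Choose coordinates with $\mathbb E[\Upsilon\Upsilon']=\mathbb E[\mathbf D\mathbf D']=I$. Suppose that the singular values of $G$ are at least $\kappa>0$ and that, almost surely,*

$$0<\underline\sigma^2\le\mathbb E[U^2\mid\mathbf Z]\le\bar\sigma^2,\quad\|\Upsilon\|^2\le\zeta^2,\quad\mathbb E[\|\mathbf D\|^2\mid\mathbf Z]\le\zeta^2,\quad\|\mathbf D\|^2\le\zeta^2/\kappa^2 .$$

*Then $\Upsilon$ is $(L,0)$-regular for every $L\ge\zeta^2\bar\sigma^2/(\kappa^2\underline\sigma^2)$.*

**Corollary 3.6.** *Choose coordinates with $\mathbb E[\Upsilon_0\Upsilon_0']=\mathbb E[\mathbf D\mathbf D']=I$. Suppose that, for a constant $C\ge1$:*

*(i) the singular values of $\mathbb E[\Upsilon_0\mathbf D']$ are at least $1/C$;*

*(ii) $\mathbb E[U^2\mid\mathbf Z]\ge1/C$ and $\mathbb E[|U|^3\mid\mathbf Z]\le C$;*

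*(iii) $\|\mathbf D\|^2$, $\|\Upsilon_0\|^2$, and $\|\hat\Upsilon_k\|^2$ are at most $Cd$;*

*(iv) $\big\|\mathbb E[(\hat\Upsilon_k-\Upsilon_0)(\hat\Upsilon_k-\Upsilon_0)'\mid\hat\Upsilon_k]\big\|\xrightarrow{p}0$ for each $k$.*

*Then the conclusions of Theorem 3.2 hold for every sequence $c$ whenever*

$$d\le \frac{N}{8000\,KC^5\log N}.$$

Condition (iv) uses the operator norm, so the total mean squared error of the learned instrument may diverge.

**Remark 3.7** (One treatment). Suppose $W$ is scalar and its coefficient is the target. For $\hat\Upsilon_k=[1,\hat h_k(Z),X']'$, only the scalar function $\hat h_k$ is learned. This restriction loses no efficiency. Indeed, $\varphi_{\Upsilon^\star}=\psi^\star U$, where $\psi^\star=h^\star(Z)+X'b$ is orthogonal to $(1,X)$ and $\mathbb E[\psi^\star W]=1$. Hence $[1,h^\star(Z),X']'$ has the same influence function for this coefficient as $\Upsilon^\star$. ■

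### 3.4. Necessity of the dimension condition

The two examples satisfy the regularity requirements uniformly in $q$. Their instruments are known, so stability is automatic.

**Lemma 3.8.** *In both examples, $\Upsilon$ is $(200d/\pi,0)$-regular, $\sigma_N^2\asymp1/\pi$, and the Lindeberg condition holds if $N\pi\to\infty$. When $\pi=1$, conditions (i)–(iv) of Corollary 3.6 hold with an absolute constant $C$.*

**Theorem 3.9.** *Fix $a\in(0,1/2)$. In either example, suppose that $g\to\infty$ and $(g/\pi)\log g\ge4e^{9/a}N$. Then every sequence of estimators $\hat\vartheta_N$ satisfies*

$$\liminf_{N\to\infty}\ \sup_{q\in[1,3]^g}\mathrm P_q\big(|\hat\vartheta_N-c'\theta_0|>g^{-a}\big)\ge\frac12 .$$

This has two consequences. First, take $\pi=1$ and $d\le N$. Once $d$ exceeds a sufficiently large multiple of $N/\log N$, no estimator is uniformly root-$N$ consistent. If $d\log N/N\to\infty$, the theorem applies for every $a$, so no polynomial rate is attainable. The range in Corollary 3.6 is therefore optimal up to its constant, separately for covariates and for treatments.

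Second, (4) is sharp for weaker instruments as well. Take any $d\to\infty$ and $200d\le L=o(N)$, and put $\pi=200d/L$ in Example 2. Every hypothesis of Theorem 3.2 other than (4) holds, and $\sigma_N/\sqrt N=o(d^{-1/2})$. If $L\log d$ exceeds a sufficiently large absolute multiple of $N$, Theorem 3.9 forces errors larger than $g^{-1/4}$ for some sequence $q$. No estimator can then satisfy conclusion (1).

## 4. Conclusion

Inference with learned instruments needs no learning rate even when the number of treatments and covariates is of order $N/\log N$. One sequential pass and a held-out correction attain this range, and no estimator extends it by more than a constant factor under the same assumptions. The results are asymptotic, and we have not optimized the constants or assessed finite-sample performance. The lower bound uses grouped designs, so additional restrictions on the regressors may permit larger $d$.

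## Appendix A. Proofs

In the examples, an overline denotes an unweighted average over groups.

**Proposition 2.1** (The plug-in estimator has bias of order $g/N$).

*Proof.* In Example 1, $\mathbb E[Z\mid S=j]=\mathbb E[Y\mid S=j]=b_j:=1/(4q_j)$ and $\mathbb E[ZY\mid S]=0$. Therefore, for every $q$,

$$\beta_0=-\frac{x}{1-x},\qquad x=\mathbb E[b_S^2]=\frac{\overline{1/q}}{16\,\bar q}\le\frac1{16}. \tag{5}$$

For the stated $q$, we have $x=1/48$ and

$$\rho_j:=\mathrm{Cov}(Z,U\mid S=j)=\frac{1-48b_j^2}{47},\qquad\sum_j\rho_j=-\frac{2g}{141}.$$

Some group is empty with probability at most $ge^{-N/(2g)}\to0$. Otherwise, let $\tilde Z=Z-b_S$, and let $n_j,\hat z_j,\hat u_j$ be the size of group $j$ and its sample means of $\tilde Z$ and $U$. Then

$$\hat\beta^{\rm plug}-\beta_0=\frac{\sum_i\tilde Z_iU_i-\sum_jn_j\hat z_j\hat u_j}{\sum_i\tilde Z_i^2-\sum_jn_j\hat z_j^2}.$$

Both $\tilde Z$ and $U$ are bounded and centered within groups. Given the labels, the terms $n_j\hat z_j\hat u_j$ are thus independent, with means $\rho_j$ and uniformly bounded variances. Since $\mathbb E[\tilde ZU]=0$, the numerator is $2g/141+O_p(\sqrt N)$. The denominator is $47N/48+O_p(\sqrt N+g)$. Dividing gives the result. □

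**Lemma 3.3** (The pilot is accurate in every fixed direction).

*Proof.* The assumptions give $\|J^{-1}\|\le4/3$, $\|J^{-1}H-I\|\le1/6$, and $\gamma_tL\le1/8$. In particular, $\|I-\gamma_tJ^{-1}H\|\le1-5\gamma_t/6$. Write

$$e_t=(I-\gamma_tJ^{-1}H)e_{t-1}+\gamma_tJ^{-1}\{\xi_t-(M_t-H)e_{t-1}\}.$$

The term in braces has mean zero given the past. Let $s_t=\|\mathbb E[e_te_t']\|$. Since $M_t$ is independent of $e_{t-1}$,

$$\mathbb E[(M_t-H)e_{t-1}e_{t-1}'(M_t-H)']\preceq s_{t-1}\mathbb E[(M_t-H)(M_t-H)']\preceq s_{t-1}LI .$$

Using $(x-y)(x-y)'\preceq2xx'+2yy'$ and $2\|J^{-1}\|^2\le4$, we obtain

$$s_t\le(1-5\gamma_t/6)^2s_{t-1}+4\gamma_t^2(1+Ls_{t-1})\le(1-\gamma_t)s_{t-1}+4\gamma_t^2 .$$

The last step holds because the coefficient on $s_{t-1}$ is at most $1-\tfrac53\gamma_t+5\gamma_t^2L\le1-\gamma_t$.

We claim that

$$s_t\le\|e_0\|^2\prod_{j\le t}(1-\gamma_j)+8\gamma_t .$$

This is immediate for $t=1$. For the induction step, write $\gamma_t=2/x$. Then $x\ge16$ and $\gamma_{t-1}\le2/(x-1)$, so

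$$8(1-\gamma_t)\gamma_{t-1}+4\gamma_t^2\le\frac{16}{x}\Big(\frac{x-2}{x-1}+\frac1x\Big)\le8\gamma_t .$$

Finally, $\gamma_m\le4/m$, and $\sum_{t\le m/2}\gamma_t\ge\ell-\ell/m\ge\log d$. The product at $t=m$ is therefore at most $1/d$. □

**Theorem 3.2** (Normality, efficiency, and variance estimation).

*Proof.* In Steps 1–3, fix a fold $k$ and an ordering of its blocks. Condition on $\hat\Upsilon_k=\Upsilon$, where $\Upsilon$ is $(L,\varepsilon_N)$-regular. The observations in the fold remain i.i.d., and all bounds in these steps are uniform over such $\Upsilon$.

*Step 1: Standardization and truncation.* Define

$$\xi_i=V^{-1/2}G^{-1}\Upsilon_iU_i,\qquad e_t=V^{-1/2}(\theta^{(t)}-\theta_0).$$

By (1) and (2), $\mathbb E[\xi_i]=0$ and $\mathbb E[\xi_i\xi_i']=I$. Let $J_r$ and $\bar\xi_r$ be the averages of $M_i$ and $\xi_i$ over $\mathcal B_r$. Since $\hat G=GV^{1/2}J_1V^{-1/2}$, whenever $J_1$ is invertible we have

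$$\begin{aligned}
e_0&=J_1^{-1}\bar\xi_1,\\
e_t&=e_{t-1}+\gamma_tJ_1^{-1}(\xi_t-M_te_{t-1}),\\
V^{-1/2}\hat\phi_i&=J_1^{-1}(\xi_i-M_ie_m).
\end{aligned}\tag{6}$$

Regularity implies $N\,\mathrm P(\|M\|>L)\le\varepsilon_N$. Replacing every $M_i$ by $\bar M_i$, including in $J_r$, therefore changes (6) with probability at most $\varepsilon_N$. We analyze this modified system and keep the same notation. We do not condition on the absence of truncation, and we leave $\xi_i$ unchanged.

Now $H=\mathbb E[M_i]$ satisfies $\|H-I\|\le\varepsilon_NL/N\to0$. For large $N$ and any fixed vector $y$,

$$\mathbb E\|(I-J_r)'y\|^2\le\big(L/m+\|H-I\|^2\big)\|y\|^2\le\frac{2L}{m}\|y\|^2. \tag{7}$$

*Step 2: The pilot.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It states that if $A_i$ are independent, centered $d\times d$ matrices with $\|A_i\|\le b$, and both $\|\sum_i\mathbb E[A_iA_i']\|$ and $\|\sum_i\mathbb E[A_i'A_i]\|$ are at most $v$, then

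$$\mathrm P\Big(\Big\|\sum_iA_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

Take $A_i=M_i-H$, $b=2L$, $v=mL$, and $t=m/8$. By (4), $m\ge280L\ell$. Hence

$$\mathrm P(\|J_1-H\|>1/8)\le2de^{-m/(140L)}\le e^{-m/(280L)}\to0 .$$

Work on the complementary event, which depends only on $\mathcal B_1$. There $\|J_1^{-1}\|\le4/3$. Since $\mathbb E\|\bar\xi_1\|^2=d/m$, we have $\|e_0\|^2=O_p(d/m)$. Lemma 3.3, applied conditionally on $\mathcal B_1$, gives

$$s:=\big\|\mathbb E[e_me_m'\mid\mathcal B_1]\big\|=O_p(1/m). \tag{8}$$

*Step 3: The correction.* Put $\tau_k^2=c'Vc$, $u=V^{1/2}c/\tau_k$, and $w=(J_1')^{-1}u$. Then $\|u\|=1$, $\|w\|\le4/3$, and $\tau_ku'\xi_i=\varphi_{\Upsilon,i}$. By (6), the block estimate $\check\theta$ satisfies

$$\frac{c'(\check\theta-\theta_0)}{\tau_k}=u'\bar\xi_3+(w-u)'\bar\xi_3+(u-J_3'w)'e_m. \tag{9}$$

We have

$$w-u=(J_1')^{-1}(I-J_1)'u,\qquad u-J_3'w=(u-w)+(I-J_3)'w .$$

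Since $w$ depends only on $\mathcal B_1$, (7) shows that both vectors have length $O_p(\sqrt{L/m})$.

Given $\mathcal B_1$, the second term of (9) has second moment $\|w-u\|^2/m$. Given $\mathcal B_1$ and $\mathcal B_3$, the third has second moment at most $s\|u-J_3'w\|^2$. By (8) and conditional Chebyshev inequalities,

$$c'(\check\theta-\theta_0)=\frac1m\sum_{i\in\mathcal B_3}\varphi_{\Upsilon,i}+O_p\big(\tau_k\sqrt L/m\big). \tag{10}$$

For $i\in\mathcal B_3$, (6) also gives

$$(c'\hat\phi_i-\varphi_{\Upsilon,i})/\tau_k=(w-u)'\xi_i-w'M_ie_m .$$

Given $\mathcal B_1$, its second moment is at most $2\|w-u\|^2+2sL\|w\|^2=O_p(L/m)$. Thus

$$\frac1m\sum_{i\in\mathcal B_3}(c'\hat\phi_i-\varphi_{\Upsilon,i})^2=O_p(\tau_k^2L/m). \tag{11}$$

*Step 4: Combining the blocks.* By (a) and uniformity, (10) and (11) hold unconditionally for all $3K$ block estimates. By (b), $\tau_k/\sigma_N\xrightarrow{p}1$.

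Given $\hat\Upsilon_k$, the differences $\varphi_{\hat\Upsilon_k,i}-\varphi_{0,i}$ in fold $k$ are i.i.d. with mean zero. By (b), their sum is $O_p(\sigma_N\delta_N\sqrt N)$ and their sum of squares is $O_p(N\sigma_N^2\delta_N^2)$.

Each observation serves exactly once in a third block. Averaging (10) therefore gives the expansion in conclusion (1), and (c) gives its normal limit. Conclusion (2) follows from $\mathbb E[\varphi_{\Upsilon^\star}^2]=c'V^\star c$.

For conclusion (3), the bound on the sums of squares and (11) yield

$$\frac1N\sum_i(c'\hat\phi_i-\varphi_{0,i})^2=o_p(\sigma_N^2).$$

Condition (c) implies the weak law $N^{-1}\sum_i\varphi_{0,i}^2/\sigma_N^2\xrightarrow{p}1$. The triangle inequality for the empirical $L^2$ norm completes the proof. □

**Corollary 3.4** (A fixed distribution).

*Proof.* By Cauchy–Schwarz and the bound on $\mathbb E[U^2\mid\mathbf Z]$, the matrices $G,V$ of $\hat\Upsilon_k$ converge in probability to $G_0,V_0$. Conditions (b) and (c) follow for each fixed $c\ne0$.

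Let $M_0$ be the standardized Jacobian of $\Upsilon_0$, and take expectations given $\hat\Upsilon_k$. Cauchy–Schwarz also gives $\mathbb E\|M_0\|<\infty$ and $\mathbb E\|M-M_0\|\xrightarrow{p}0$. Hence

$$\mathbb E\big[\|M\|\mathbb 1(\|M\|>\sqrt N)\big]\le2\mathbb E\|M-M_0\|+2\mathbb E\big[\|M_0\|\mathbb 1(\|M_0\|>\sqrt N/2)\big]\xrightarrow{p}0 .$$

Choose a deterministic $\varepsilon_N\to0$, with $\varepsilon_N\ge N^{-1/4}$, such that the left side is at most $\varepsilon_N^2$ with probability tending to one. Set $L=\varepsilon_NN$. With probability tending to one, the tail condition of Definition 3.1 holds and

$$\mathbb E\|\bar M\|^2\le\sqrt N\,\mathbb E\|M\|+L\varepsilon_N^2\le L .$$

Since $d$ is fixed, (4) holds for large $N$. Apply Theorem 3.2 to the coordinate vectors and their pairwise sums. □

**Lemma 3.5** (Leverage and strength bound the effective dimension).

*Proof.* Write $M=xy'$, where $x=V^{-1/2}G^{-1}\Upsilon$ and $y=V^{1/2}\mathbf D$. Then

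$$\|x\|^2=\Upsilon'\mathbb E[U^2\Upsilon\Upsilon']^{-1}\Upsilon\le\zeta^2/\underline\sigma^2 .$$

Also $\mathbb E[xx']\preceq I/\underline\sigma^2$, because $\mathbb E[U^2xx']=I$, and $\mathbb E[yy']=V\preceq(\bar\sigma^2/\kappa^2)I$. Since $x$ is a function of $\mathbf Z$,

$$\mathbb E[MM']=\mathbb E[\|y\|^2xx']\preceq\|V\|\zeta^2\,\mathbb E[xx']\preceq LI .$$

Likewise $\mathbb E[M'M]=\mathbb E[\|x\|^2yy']\preceq LI$. Finally, $\|M\|\le\zeta^2\bar\sigma/(\kappa^2\underline\sigma)\le L$, so no truncation occurs. □

**Corollary 3.6** (Dimension of order $N/\log N$).

*Proof.* Let $\Delta_k^2$ be the norm in (iv), and let $G_k=\mathbb E[\hat\Upsilon_k\mathbf D'\mid\hat\Upsilon_k]$. Cauchy–Schwarz gives

$$\|G_k-G_0\|\le\Delta_k,\qquad\big\|\mathbb E[\hat\Upsilon_k\hat\Upsilon_k'\mid\hat\Upsilon_k]-I\big\|\le2\Delta_k+\Delta_k^2 .$$

After normalizing $\hat\Upsilon_k$, Lemma 3.5 applies with probability tending to one, with $\kappa=1/(2C)$, $\zeta^2=2Cd$, $\underline\sigma^2=1/C$, and $\bar\sigma^2=C$. Thus (a) holds with $L=8C^5d$.

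Normalize $\|c\|=1$. Since $\|G_0\|\le1$, we have $\sigma_N^2\ge1/C$. Moreover,

$$\|\varphi_{\hat\Upsilon_k}-\varphi_0\|_{L^2}\le\sqrt C\big(\|G_k^{-1}\|\Delta_k+\|G_k^{-1}-G_0^{-1}\|\big)\xrightarrow{p}0,$$

which gives (b). The variable $c'G_0^{-1}\Upsilon_0$ has second moment at most $C^2$ and is bounded by $C\sqrt{Cd}$. By (ii), $\mathbb E|\varphi_0|^3=O(\sqrt d)=o(\sqrt N)$, which gives (c). □

**Lemma 3.8** (The examples are regular).

*Proof.* A random vector with second moment matrix $I$ has squared length at most $1/p$ at an atom of probability $p$. We use this fact to check Lemma 3.5.

In Example 1, $\kappa=1$, and each value of $(S,Z)$ has probability at least $1/(8g)$. We may take $\zeta^2=8g$. Since $|\mathbb E[Y\mid S,Z]|\le1/3$, we have $\mathbb E[U^2\mid\mathbf Z]\ge8/9$. By (5), $U=Y-b_S-\beta_0\tilde Z$ satisfies $|U|\le2$. Thus any $L\ge36g$ works. The influence function $\tilde ZU/\mathbb E[\tilde Z^2]$ is bounded, with variance bounded away from zero.

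In Example 2, put $\pi_j=\pi q_j/4$. Here $U=\pi R+\sqrt\pi\nu-4T/q_S$, so $|U|\le6$ and $\pi\le\mathbb E[U^2\mid Z]\le5\pi$.

A linear function $f=t+h_ST$ of $\mathbf D$ has projection $Pf=t+h_S\pi_SR$ on the span of $\Upsilon$. With $x_j=t+h_j\pi_j$, we have $\mathbb E[(Pf)^2]=(t^2+\overline{x^2})/2$ and

$$\mathbb E[f^2]\le2t^2+\frac1g\sum_j\frac{(x_j-t)^2}{\pi_j}\le\frac{20}{\pi}\,\mathbb E[(Pf)^2].$$

We may therefore take $\kappa^2=\pi/20$. In normalized coordinates, $\|\Upsilon\|^2\le2g$, while $\|\mathbf D\|^2\le2$ if $T=0$ and $\|\mathbf D\|^2\le2g/\pi_S$ if $T=1$. Hence $\zeta^2=2d$ works, and Lemma 3.5 gives $L=200d/\pi$.

The function

$$\psi=\frac8\pi\Big\{\frac{R}{q_S}-(1-R)\,\overline{1/q}\Big\}$$

lies in the span of $\Upsilon$ and satisfies $\mathbb E[\psi\mathbf D']=c'$. Thus $\varphi_0=\psi U$, with $8/(3\pi)\le|\psi|\le8/\pi$.

In both examples, then, $\sigma_N^2\asymp1/\pi$ and $|\varphi_0|/\sigma_N=O(\pi^{-1/2})$. This implies the Lindeberg condition when $N\pi\to\infty$. For $\pi=1$, the bounds above give (i)–(iii) of Corollary 3.6, and (iv) is trivial. □

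**Theorem 3.9** (No estimator passes the threshold).

*Proof.* *Step 1: A common form.* In both examples, an observation is a known function of $(S,\omega)$, where $\omega$ ranges over a finite set and

$$\mathrm P_q(S=j,\omega)\propto\mu_\omega(q_j).$$

In Example 1, $\omega=(z,y)$ and $\mu_\omega(x)=(x+z/4+y/4)/4$. In Example 2, $\omega=(R,T,\nu)$ and $\mu_\omega$ is its probability given the group. In both cases the functions $\mu_\omega$ are affine and nonnegative on $[1,3]$, with

$$\sum_\omega\mu_\omega\ge1,\qquad\sum_\omega|\mu_\omega'|\le\pi .$$

Let $\lambda=2N/g$, and suppose that we observe independent Poisson counts with means $\lambda\mu_\omega(q_j)$. Their total is at least $N$ with probability $1-o(1)$, uniformly in $q$. On that event, ordering the observations at random and keeping the first $N$ produces an i.i.d. sample from $\mathrm P_q$. It therefore suffices to prove the bound for the Poisson counts.

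*Step 2: Two priors.* Let $r=\lceil(a/3)\log g\rceil$, which is at least 2 for large $g$, and let $h=2/r$. For $b\in\{0,1\}$, let $\Pi_b$ put mass $2^{1-r}\binom ri$ on $1+ih$ for each $i\in\{0,\dots,r\}$ of parity $b$. These are probability distributions on $[1,3]$.

An $r$th finite difference annihilates polynomials of degree below $r$, so $\Pi_0$ and $\Pi_1$ have the same first $r-1$ moments. On the other hand,

$$\Delta:=\int\frac{d(\Pi_0-\Pi_1)(x)}{x}=2^{1-r}\sum_{i=0}^r\frac{(-1)^i\binom ri}{1+ih}=\frac{2^{1-r}\,r!\,h^r}{\prod_{i=1}^r(1+ih)}\ge2(3e)^{-r},$$

where we used $r!\ge(r/e)^r$. Since $\log(3e)<3$, we have $g^a\Delta\to\infty$.

Draw $q_1,\dots,q_g$ independently from $\Pi_b$. Then $\bar q$ and $\overline{1/q}$ lie within $O_p(g^{-1/2})$ of their means. The target is given by (5) in Example 1 and equals $4\,\overline{1/q}$ in Example 2. In each case it lies within $O_p(g^{-1/2})$ of a constant $\vartheta_b$. The priors have the same mean, which is at most 3, and the derivative of $x/(1-x)$ is at least one. Hence

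$$|\vartheta_0-\vartheta_1|\ge\Delta/48. \tag{12}$$

*Step 3: The mixtures are indistinguishable.* The count vector $n=(n_\omega)$ of a group with parameter $x$ has probability

$$p_x(n)=\prod_\omega e^{-\lambda\mu_\omega(x)}\frac{(\lambda\mu_\omega(x))^{n_\omega}}{n_\omega!}.$$

This is an entire function of $x$. Write $p_x(n)=\sum_{l\ge0}\alpha_l(n)(x-2)^l$, and put $\rho=e^{9/a}$. For complex $x$ with $|x-2|=\rho$, the inequality $\mu_\omega(2)\ge0$ gives

$$\sum_n|p_x(n)|=\exp\Big(\lambda\sum_\omega\big\{|\mu_\omega(x)|-\operatorname{Re}\mu_\omega(x)\big\}\Big)\le e^{2\lambda\pi\rho}\le g .$$

The last step is the hypothesis of the theorem. Cauchy's integral formula, summed over $n$, now gives $\sum_n|\alpha_l(n)|\le g\rho^{-l}$.

Let $Q_b=\int p_x\,d\Pi_b(x)$. The terms with $l<r$ cancel in $Q_0-Q_1$, and $|x-2|\le1$ on both supports. Therefore

$$\|Q_0-Q_1\|_1\le2g\sum_{l\ge r}\rho^{-l}\le4g\rho^{-r}\le4g^{-2}.$$

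Groups are independent under each mixture, so $\|Q_0^{\otimes g}-Q_1^{\otimes g}\|_1\le4/g\to0$.

*Step 4: From estimation to testing.* Let $p_N$ be the worst-case probability that an estimator errs by more than $g^{-a}$. Consider the test that selects whichever of $\vartheta_0,\vartheta_1$ is nearer to the estimate. By (12), the distance between these points is of larger order than both $g^{-a}$ and $g^{-1/2}$. The test therefore errs with probability at most $p_N+o(1)$ under each mixture.

By Step 3, the two error probabilities of any test sum to at least $1-o(1)$. Thus $\liminf_Np_N\ge1/2$. □
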